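# Resolution-Independent Error Bounds for Wavelet Frame Based Image Restoration with Sampling-Adapted Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the restoration of a bounded image from $m$ randomly chosen outputs of a linear operator by weighted $\ell_1$ minimization of wavelet frame coefficients. Suppose that the grid is dyadic and that the operator has bounded absolute row and column sums and a bounded inverse. We construct weights, depending only on the operator and the sampling set, for which the expected mean square error is $O(m^{-\theta/2}+\eta^2)$ at every resolution. Here $\theta\in(0,1]$ is the $L_1$ smoothness of the image and $\eta$ is the noise level. The rate $m^{-\theta/2}$ is minimax optimal for operators with sparse columns at small sampling densities. Simpler weights give high probability bounds with logarithmic losses, and under independent subgaussian noise they remove the term $\eta^2$ if the constraint matches the noise energy. Under the unchanged hypotheses of Cai, Choi and Yang, we also double the exponents in their error bound. Finally, we pass from the discrete estimate to the approximation of the underlying function.

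## 1. Introduction

Inpainting, deblurring with missing pixels, and recovery from lost transform coefficients all ask for an image $f$ given data of the form

$$g[k]=(Af)[k]+\xi[k],\qquad k\in\Lambda. \tag{1.1}$$

Here $A$ is a known linear operator on $\mathbb R^\Omega$, the set $\Lambda\subseteq\Omega$ indexes the available measurements, and the error $\xi$ satisfies

$$\frac1{|\Lambda|}\sum_{k\in\Lambda}\xi[k]^2\le\eta^2. \tag{1.2}$$

We consider the analysis based model

$$\min_{u\in[0,M]^\Omega}\|\lambda\cdot Wu\|_1\quad\text{subject to}\quad\frac1{|\Lambda|}\sum_{k\in\Lambda}|(Au)[k]-g[k]|^2\le\eta^2, \tag{1.3}$$

where $W$ is an undecimated B-spline wavelet frame transform and $\lambda$ is an array of nonnegative weights. Our setting is the following.

1. $\Omega=\{0,\dots,N-1\}^2$ with $N\ge2$, and $n=|\Omega|=N^2$.
2. $\Lambda$ is uniformly distributed over the $m$-subsets of $\Omega$, and $\rho=m/n$.
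3. $A$ and $f\in[0,M]^\Omega$ are fixed before $\Lambda$ is drawn.

The feasible set of (1.3) is compact and contains $f$. We write $u^\Lambda$ for an arbitrary minimizer.

Cai, Choi and Yang [4, Theorem 2.8], extending Cai, Shen and Ye [5], analyzed (1.3) when $\|A\|_\infty$ and $\sigma_{\min}^{-1}(A)$ are bounded independently of $N$. Their weights have the form $2^{\beta\Upsilon}$, with $|\beta|<1$ and $1\le\Upsilon\le\log_2N$, and they assume $\|\lambda\cdot Wf\|_1\le C_fN$. With $\kappa=\min\{1+\beta,1\}$, their estimate is

$$\frac1n\|u^\Lambda-f\|_2^2\le C\rho^{-1/2}n^{-\kappa/4}(\log_2n)^{3/2}+\frac{16}3\sigma_{\min}^{-2}(A)\eta^2 \tag{1.4}$$

with probability at least $1-1/n$. Even for $\kappa=1$, this is informative only when $m\gg N$. The restriction comes from the model: with constant weights and $m$ small compared with $N$, isolated spikes fit the data more cheaply than the true image.

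We remove this obstruction by weighting each frame coefficient according to the density of observations near its support. Assume in addition that $N$ is a power of two and that the absolute column sums of $A$ are bounded. Our main result, Theorem 2.4, gives a number of levels and weights for which

$$\mathbb E\,\frac1n\|u^\Lambda-f\|_2^2\le C_1m^{-\theta/2}+C_2\eta^2 \tag{1.5}$$

for every image of $L_1$ smoothness $\theta\in(0,1]$. The case $\theta=1$ is bounded variation. The constants do not depend on $N$, and the weights do not depend on $f$ or $\theta$. For the images covered by (1.4), the leading terms compare as follows. The last two rows use the two additional assumptions.

| Result | Weights | Leading term | Sense |
|---|---|---|---|
| [4] | fixed | $\rho^{-1/2}n^{-\kappa/4}(\ln n)^{3/2}$ | probability $1-1/n$ |
| Theorem 2.8 | those of [4] | $\rho^{-1}n^{-\kappa/2}\ln n$ | probability $1-1/n$ |
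| Theorem 2.6 | adapted, explicit | $\rho^{-1/2}n^{-\kappa/2}(\ln n)^{1/2}$ | probability $1-1/n$, for $m\ge C\ln^3n$ |
| Theorem 2.4 | adapted | $\rho^{-1/2}n^{-\kappa/2}$ | expectation |

If the columns of $A$ have boundedly many nonzero entries and $\rho$ is small, no method improves the rate $m^{-\theta/2}$ (Theorem 2.7). The adapted bounds also apply to singular blurs, because they require stability of $A$ only on images that are constant on blocks. For independent subgaussian noise, Theorem 2.6 replaces $\eta^2$ by the slack in (1.2) and terms that decay with $m$.

The closest related results concern $A=I$. Cai, Choi and Wei [3] proved the analogue of (1.4) for total variation. For bounded functions of bounded variation, the rate $m^{-1/2}$ is known up to logarithms on full grids [12, 16], and for scattered data through the Voronoigram and related graph estimators of Hu, Green and Tibshirani [11], who also describe the spike degeneracy. Thus the exponent itself is familiar. Our contribution is that the frame model attains it, for operators that may be nonlocal, and without a logarithm in (1.5). Randomly sampled deconvolution has been treated by compressed sensing methods in [1].

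The idea of strengthening a regularizer near the data comes from the weighted graph Laplacians of Shi, Osher and Zhu [17] and of Calder and Slepčev [6]. Stability of random samples on a coarse space is usually proved by matrix concentration [7, 18], at the cost of a logarithm. To avoid this cost, we dominate the sampling fluctuation by a random diagonal matrix whose entries each have small expectation, and we add that matrix to the weights. The construction combines Maurey's empirical method [14] with arguments for sparse random graphs from [2, 8].

Section 2 recalls the frame transform, presents the discrete estimates, and derives the function approximation. Section 3 contains the technical proofs, and Section 4 lists some remaining questions.

## 2. Approximation error of wavelet frame based image restoration

### 2.1. Preliminaries of wavelet frames

Images are extended $N$-periodically to $\mathbb Z^2$. Norms and inner products are unnormalized sums over $\Omega$, while $\|\cdot\|_\Lambda$ and $\langle\cdot,\cdot\rangle_\Lambda$ refer to $\ell_2(\Lambda)$. Put $\nabla_ju=u[\cdot+e_j]-u$ and $|\nabla u|=|\nabla_1u|+|\nabla_2u|$, and let $\|\nabla u\|_1$ be the sum of $|\nabla u|$. From now on, the positive constants $C,c$ depend only on the spline order $r\ge1$, unless a subscript indicates otherwise.

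The B-spline filters of Ron and Shen [15] are given by

$$\sum_ka_\alpha[k]z^k=\pm2^{-r}\binom r\alpha^{1/2}z^{-\lfloor r/2\rfloor}(1+z)^{r-\alpha}(1-z)^\alpha,\qquad0\le\alpha\le r.$$

We use their tensor products, indexed by $\alpha\in\{0,\dots,r\}^2$, and let $\mathbb B$ be the set of nonzero indices. Starting from $\Phi_0=I$, define

$$(W_{l,\alpha}u)[x]=\sum_ka_\alpha[k](\Phi_lu)[x+2^lk],\qquad\Phi_{l+1}=W_{l,0}.$$

Write $|W_lu|=\sum_{\alpha\in\mathbb B}|W_{l,\alpha}u|$. With $L$ levels,

$$\|\lambda\cdot Wu\|_1=\sum_{l=0}^{L-1}\sum_{\alpha\in\mathbb B}\langle\lambda_{l,\alpha},|W_{l,\alpha}u|\rangle,$$

and $\|Wu\|_1$ denotes the case $\lambda\equiv1$. The unitary extension principle gives, for every $p\ge0$,

$$u=\Phi_p^T\Phi_pu+\sum_{l<p}\sum_{\alpha\in\mathbb B}W_{l,\alpha}^TW_{l,\alpha}u. \tag{2.1}$$

We have $\Phi_l^Tu=\varphi_l*u$, where $\varphi_l$ is a translate of the $r$-fold convolution of the uniform distribution on $\{0,\dots,2^l-1\}^2$. Hence $\varphi_l$ is nonnegative, is supported in $|x|_\infty\le r2^l$, and sums to $4^{-l}$ on each residue class modulo $2^l\mathbb Z^2$. Let $\chi_l$ be the uniform distribution on $\{x\in\mathbb Z^2:|x|_\infty\le(2r+2)2^l\}$. For $\alpha\in\mathbb B$, the filter of $W_{l,\alpha}$ has sum zero and modulus at most $C\chi_l$.

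The polynomials $(1+z)^{r-\alpha}(1-z)^\alpha$ form a basis of the polynomials of degree at most $r$. So the tensor filters with $\alpha\in\mathbb B$ span all zero-sum filters on their common stencil, which contains $0,e_1,e_2$. It follows that

$$|(\Phi_lu)[x+2^le_j]-(\Phi_lu)[x]|\le C|W_lu|[x],\qquad\text{and in particular}\quad|\nabla u|\le C|W_0u|. \tag{2.2}$$

When $N=2^J$, let $X_i$ be the space of images that are constant on the dyadic squares of side $2^i$, and let $P_i$ be the orthogonal projection onto $X_i$. For $i\ge1$, each such square $Q$ carries three orthonormal Haar vectors $\psi$ with values $\pm2^{-i}$. Each has zero sums along all rows or along all columns. Summation by parts therefore gives a direction $j(\psi)$ with

$$\langle v,\psi\rangle=\sum_{x\in Q}t_\psi[x]\nabla_{j(\psi)}v[x],\qquad|t_\psi|\le\tfrac12. \tag{2.3}$$

Summing over the three vectors yields the pointwise bound

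$$|P_iv-P_{i+1}v|\le3\cdot2^iP_{i+1}|\nabla v|,\qquad 0\le i<J. \tag{2.4}$$

Finally, Hoeffding [10, Theorem 4] showed that the expectation of a convex function of a sample sum is no larger without replacement than with replacement. Consequently, for $t\in\mathbb R$,

$$\operatorname{Var}\sum_{k\in\Lambda}y[k]\le\rho\|y\|_2^2,\qquad\mathbb E\exp\Big(t\sum_{k\in\Lambda}y[k]\Big)\le\exp\big((e^t-1)\rho\|y\|_1\big), \tag{2.5}$$

where the first bound holds for all $y\in\mathbb R^\Omega$ and the second for $y\in[0,1]^\Omega$.

### 2.2. Error analysis of the discrete model (1.3)

We use two assumptions on the operator.

- **A1.** $\sum_j|A_{kj}|\le1$ for every $k$.
- **A2.** $\sum_k|A_{kj}|\le1$ for every $j$.

The value $1$ is a normalization, since dividing $A,g,\eta$ by a common constant does not change (1.3). Together, A1 and A2 imply $\|A\|_2\le1$. For $N=2^J$ and $s=2^p\le N$, define

$$\sigma_s(A)=\min_{0\ne v\in X_p}\frac{\|Av\|_2}{\|v\|_2}\ \ge\ \sigma_{\min}(A).$$

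**Example 2.1.** After normalization, A1 and A2 hold for the identity, for Gaussian blur, and for one level of an orthonormal wavelet transform with summable filters. These are the examples in [4].

Now let $A$ be convolution with any $a\ge0$ such that $\sum a[z]=1$ and $\sum a[z]|z|_1\le R$. A shift by $z$ moves at most a fraction $|z|_1/s$ of each dyadic square out of that square. Thus $\|v-v[\cdot+z]\|_2^2\le4|z|_1s^{-1}\|v\|_2^2$ for $v\in X_p$, and Jensen's inequality gives $\|v-Av\|_2^2\le4Rs^{-1}\|v\|_2^2$. Hence $\sigma_s(A)\ge1/2$ for $s\ge16R$, even if $A$ is singular.

For $0<\theta\le1$, we measure regularity by the class

$$\mathcal F_\theta(B)=\Big\{f\in[0,M]^\Omega:\ \tfrac1n\|f[\cdot+z]-f\|_1\le B(|z|_1/N)^\theta\ \text{ for all }z\in\mathbb Z^2\Big\}.$$

Every $f\in[0,M]^\Omega$ belongs to $\mathcal F_1(\|\nabla f\|_1/N)$. Since the high-pass filters have sum zero and are dominated by $C\chi_l$, level $l$ contributes at most $CnB(2^l/N)^\theta$ to $\|Wf\|_1$. With $L=p+1$ levels, we obtain

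$$\tfrac1n\|Wf\|_1\le C_\theta B(s/N)^\theta,\qquad f\in\mathcal F_\theta(B). \tag{2.6}$$

We now define the weights. The quantity

$$\gamma[j]=\rho^{-1}\sum_{k\in\Lambda}|A_{kj}|$$

measures how strongly pixel $j$ is observed, and A2 says that $\mathbb E\gamma[j]\le1$. Given a nonnegative $\omega\in X_p$, take $L=p+1$ and

$$\lambda_{l,\alpha}=1+\chi_l*\gamma\quad(l<p),\qquad\lambda_{p,\alpha}=1+\chi_p*(\gamma+\omega). \tag{2.7}$$

The term $\gamma$ makes spikes at observed pixels expensive. The term $\omega$ will compensate for coarse features that happen to be poorly sampled.

The first lemma reduces the analysis to $X_p$. Its proof is in Section 3.1.

**Lemma 2.2.** *Let $N=2^J$ and $s=2^p\le N$, assume A1, and use the weights (2.7). For $\|h\|_\infty\le M$, put $v=P_p\Phi_p^T\Phi_ph$ and $H=\|\lambda\cdot Wh\|_1$. Then $\|v\|_\infty\le M$, and*

$$\langle1+\gamma,|h-v|\rangle+s\langle1+\omega,|\nabla v|\rangle\le CH, \tag{2.8}$$

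$$\|h-v\|_2^2+\rho^{-1}\|A(h-v)\|_\Lambda^2\le CMH. \tag{2.9}$$

Let $D$ be the symmetric operator defined by

$$\langle v,Dv'\rangle=\langle Av,Av'\rangle-\rho^{-1}\langle Av,Av'\rangle_\Lambda.$$

Its norm on $X_i$ need not be small when $\rho4^i$ is a large constant, because some squares may contain no sample. The second lemma gives a local substitute for a norm bound. Its proof is in Section 3.2.

**Lemma 2.3.** *Let $N=2^J$, assume A1 and A2, and let $i\le J$ satisfy $\mu:=\rho4^i\ge1$. There is a nonnegative $w_i\in X_i$, determined by $A$ and $\Lambda$, such that*

$$\|P_iDd\|_2^2\le\langle w_i,d^2\rangle\quad\text{for all }d\in X_i,\qquad\mathbb Ew_i[x]\le\frac{C\ln^3(e\mu)}\mu\quad\text{for all }x\in\Omega.$$

With these functions, set

$$\omega=\sum_{i=p}^{J-1}2^{3(i-p)/2}P_{i+1}w_i. \tag{2.10}$$

**Theorem 2.4.** *Let $N=2^J$ and assume A1 and A2. Let $s=2^p$ satisfy $\rho^{-1/2}\le s\le N$ and $\sigma:=\sigma_s(A)>0$. Use the weights (2.7) with (2.10). Fix $\eta\ge0$, and let $\xi$ be any error satisfying (1.2), possibly depending on $\Lambda$. Then, for every $f\in[0,M]^\Omega$,*

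$$\mathbb E\,\frac1n\|u^\Lambda-f\|_2^2\le\frac C{\sigma^4}\Big(\frac{M\|Wf\|_1}n+\frac{M^2}m\Big)+\frac{C\eta^2}{\sigma^2}. \tag{2.11}$$

*In particular, if $s$ is the least power of two with $s\ge\rho^{-1/2}$, then for every $0<\theta\le1$ and $f\in\mathcal F_\theta(B)$,*

$$\mathbb E\,\frac1n\|u^\Lambda-f\|_2^2\le\frac{C_\theta}{\sigma^4}\Big(\frac{MB}{m^{\theta/2}}+\frac{M^2}m\Big)+\frac{C\eta^2}{\sigma^2}. \tag{2.12}$$

*Proof.* Apply Lemma 2.2 to $h=u^\Lambda-f$. Since $f$ is feasible and $u^\Lambda$ is a minimizer,

$$H\le2\|\lambda\cdot Wf\|_1,\qquad\|Ah\|_\Lambda^2\le4m\eta^2. \tag{2.13}$$

Put $d_i=P_iv-P_{i+1}v$ and $\tau=n^{-1}\langle1,D1\rangle$. By telescoping,

$$\langle v,Dv\rangle=\sum_{i=p}^{J-1}\langle Dd_i,P_iv+P_{i+1}v\rangle+\tau\|P_Jv\|_2^2.$$

Lemma 2.3 then gives $\langle v,Dv\rangle\le Y\|v\|_2$, where

$$Y=2\sum_{i=p}^{J-1}\langle w_i,d_i^2\rangle^{1/2}+M\sqrt n\,|\tau|.$$

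By (2.4) and $|d_i|\le2M$, we have $d_i^2\le6M2^iP_{i+1}|\nabla v|$. The Cauchy–Schwarz inequality, (2.10) and (2.8) yield

$$\begin{aligned}Y^2&\le C\sum_{i=p}^{J-1}2^{(i-p)/2}\langle w_i,d_i^2\rangle+2M^2n\tau^2\\&\le CMs\langle\omega,|\nabla v|\rangle+2M^2n\tau^2\ \le\ CMH+2M^2n\tau^2.\end{aligned}$$

On the other hand, (2.9) and (2.13) give

$$\sigma^2\|v\|_2^2\le\|Av\|_2^2=\rho^{-1}\|Av\|_\Lambda^2+\langle v,Dv\rangle\le8n\eta^2+CMH+Y\|v\|_2.$$

We absorb the last term using $2Y\|v\|_2\le\sigma^2\|v\|_2^2+\sigma^{-2}Y^2$. With $\sigma\le1$, (2.9) and (2.13), we find

$$\|h\|_2^2\le C\sigma^{-4}\big(M\|\lambda\cdot Wf\|_1+M^2n\tau^2\big)+C\sigma^{-2}n\eta^2. \tag{2.14}$$

It remains to take expectations. The variance bound in (2.5), applied to $y=(A1)^2\in[0,1]^\Omega$, gives $\mathbb E\tau^2\le1/m$. Since $\rho4^i\ge4^{i-p}$ and $\mu^{-1}\ln^3(e\mu)\le C\mu^{-7/8}$ for $\mu\ge1$,

$$\mathbb E\omega[x]\le C\sum_{j\ge0}2^{3j/2}\,2^{-7j/4}\le C.$$

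Thus every weight has expectation at most $C$, and $\mathbb E\|\lambda\cdot Wf\|_1\le C\|Wf\|_1$. This proves (2.11). For (2.12), use (2.6) and $s/N\le2m^{-1/2}$. $\square$

**Remark 2.5.** For general $A$, the function $w_i$ is a conditional expectation over a finite auxiliary space, and we do not claim that it can be computed efficiently. If $|A_{kj}|\le a[k-j]$ for some $a$ with $\|a\|_1\le1$, as for inpainting and deblurring, Section 3.2 gives a closed formula.

For every operator satisfying A1 and A2, we may instead take $\omega=0$ and enlarge $s$. The next theorem is proved in Section 3.3.

**Theorem 2.6.** *Let $N=2^J$ and assume A1 and A2. Let $s=2^p\le N$ and $\sigma=\sigma_s(A)$ satisfy $\rho s^2\sigma^2\ge32\ln n$. Use the weights (2.7) with $\omega=0$, and put*

$$\mathcal E=\frac{\|Wf\|_1}n+\frac{ML\ln n}m.$$

1. *With probability at least $1-1/n$, for all $\xi$ and $\eta$ satisfying (1.2),*
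$$\frac1n\|u^\Lambda-f\|_2^2\le\frac C{\sigma^2}(M\mathcal E+\eta^2).$$
2. *Let the $\xi[k]$ be independent of each other and of $\Lambda$, with $\mathbb Ee^{t\xi[k]}\le e^{\nu^2t^2/2}$ for all $t\in\mathbb R$. With probability at least $1-1/n$, for every $\eta$ such that $\Delta:=\eta^2-m^{-1}\|\xi\|_\Lambda^2\ge0$,*
$$\frac1n\|u^\Lambda-f\|_2^2\le\frac C{\sigma^2}\Big[\big(M+\nu\sqrt{\ln n}\big)\mathcal E+\frac{\nu^2\ln n}{\sigma^2m}+\Delta\Big].$$

Equality in (1.2), which is assumed in [4], means $\Delta=0$. Suppose also that $\sigma_{\min}(A)$ is bounded below, $f\in\mathcal F_1(B)$, and $m$ exceeds a sufficiently large multiple of $\ln^3n$. Taking $s$ of order $(\rho^{-1}\ln n)^{1/2}$, part 2 gives the error $O(m^{-1/2}\ln n)$ at a fixed noise level. By contrast, the right side of (1.4) stays above a multiple of $\eta^2$.

The following lower bound applies to every restoration method. It is proved in Section 3.4.

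**Theorem 2.7.** *Assume A1, and suppose that each column of $A$ has at most $d_A\ge1$ nonzero entries. Let the $\xi[k]$ be independent $\mathcal N(0,\nu^2)$ variables, independent of $\Lambda$, with $\nu\ge0$. For $0<\theta\le1$, put*

$$\ell=\Big\lfloor\frac{\max\{1,\nu/M\}}{\sqrt{2d_A\rho}}\Big\rfloor,\qquad\varepsilon=\frac B{2M}\Big(\frac\ell N\Big)^\theta.$$

*If $\ell\ge1$ and $\ell^2/n\le\varepsilon\le1/4$, then every estimator $\widehat f=\widehat f(A,\Lambda,g)$ satisfies*

$$\sup_{f\in\mathcal F_\theta(B)}\mathbb E\,\frac1n\|\widehat f-f\|_2^2\ge\frac{MB}{64}\Big(\frac\ell N\Big)^\theta.$$

For fixed $M,B,\theta,\nu,d_A$, the conditions hold whenever $\rho\le1/(2d_A)$ and $m$ is sufficiently large. Then $\ell/N$ has order $m^{-1/2}$. Taking $\nu=0$ shows that the leading term of (2.12) is optimal up to a constant when $\sigma$ is bounded below. Taking $\nu>0$ shows that the rate obtained above from Theorem 2.6 is optimal up to a factor $\ln n$.

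We finally return to weights that do not depend on $\Lambda$. Here neither A2 nor a dyadic grid is needed. The proof is in Section 3.5.

**Theorem 2.8.** *Let $N\ge2$ and $L\ge1$.*

1. *Assume A1 and $\sigma_{\min}(A)>0$. Let $\lambda\ge0$ be deterministic with $\lambda_*:=\min_{\alpha,x}\lambda_{0,\alpha}[x]>0$, and put $V=\|\lambda\cdot Wf\|_1/\lambda_*$. With probability at least $1-1/n$, for all $\xi$ and $\eta$ satisfying (1.2),*
$$\frac1n\|u^\Lambda-f\|_2^2\le\sigma_{\min}^{-2}(A)\Big(\frac{CM(V+M)\ln n}m+5\eta^2\Big).$$
2. *Let $A=I$, $\eta=0$ and $\lambda\equiv1$. Let $q,\ell$ be positive integers with $2q\ell\le N$ and $\ell\le c/(L\rho)$. There is an image $f\in\{0,M\}^\Omega$ with $\|\nabla f\|_1=2MNq$ such that, with probability at least $3/4$, every minimizer satisfies*
$$\frac1n\|u^\Lambda-f\|_2^2\ge\frac{M\ell\|\nabla f\|_1}{16n}.$$

Under the hypotheses of [4], $\lambda_*\ge N^{\kappa-1}$ and hence $V\le C_fn^{1-\kappa/2}$. Part 1 gives the second row of the table in Section 1. Moreover, $\|\nabla f\|_1\le CV$ by (2.2), so (2.6) with $\theta=1$ and Theorems 2.6 and 2.4 give the last two rows.

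Part 2 with $L=1$ and $\ell$ of order $1/\rho$ shows that $MV/m$ in part 1 is sharp up to the logarithm. With $N$ even, $q=1$ and $\ell=N/2$, it shows that constant weights leave an error of at least $M^2/16$ whenever $m\le cN/L$. Thus (1.5) fails for constant weights.

### 2.3. Asymptotic function approximation via MRA

Let $\phi$ be the tensor product B-spline of order $r$. It is nonnegative, has integral one, and is supported in a square of side $r$. Its integer translates sum to one. For a 1-periodic function $F:\mathbb R^2\to[0,M]$ and $N=2^J$, set

$$f[k]=N^2\int_{\mathbb R^2}F(x)\phi(Nx-k)\,dx,\qquad u_J^\Lambda=\sum_{k\in\mathbb Z^2}u^\Lambda[k]\phi(N\cdot-k).$$

Function norms are taken over $[0,1)^2$.

**Theorem 2.9.** *Suppose that $\|F(\cdot+z)-F\|_{L_1}\le B|z|_1^\theta$ for all $z\in\mathbb R^2$, where $0<\theta\le1$. Under the assumptions of Theorem 2.4, with $s$ chosen as for (2.12),*

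$$\mathbb E\|u_J^\Lambda-F\|_{L_2}^2\le\frac{C_\theta}{\sigma^4}\Big(\frac{MB}{m^{\theta/2}}+\frac{M^2}m\Big)+\frac{C\eta^2}{\sigma^2}.$$

*Proof.* The partition of unity gives $f\in\mathcal F_\theta(B)$. Put $F_J=\sum_kf[k]\phi(N\cdot-k)$. By Jensen's inequality,

$$\|u_J^\Lambda-F_J\|_{L_2}^2\le n^{-1}\|u^\Lambda-f\|_2^2.$$

Next, $F_J(x)=\int_{\mathbb R^2}K(x,y)F(y)\,dy$ with $K(x,y)=N^2\sum_k\phi(Nx-k)\phi(Ny-k)$. This kernel takes values in $[0,N^2]$, has integral one in $y$, and vanishes for $|x-y|_\infty>r/N$. Therefore

$$\|F_J-F\|_{L_2}^2\le M\|F_J-F\|_{L_1}\le MN^2\int_{|z|_\infty\le r/N}B|z|_1^\theta\,dz\le CMBN^{-\theta}.$$

Since $N^{-\theta}\le m^{-\theta/2}$ and $\sigma\le1$, the claim follows from (2.12). $\square$

## 3. Technical proofs

### 3.1. Proof of Lemma 2.2

Put $y=\Phi_ph$ and $\widetilde h=\varphi_p*y$, so that $v=P_p\widetilde h$. All three operations are averages, and hence $\|v\|_\infty\le M$. By (2.1),

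$$|h-\widetilde h|\le C\sum_{l<p}\chi_l*|W_lh|. \tag{3.1}$$

Let $|x-x'|_\infty\le2s$ and $\mathcal B=\{z:|z-x|_\infty\le(r+2)s\}$. For a residue class $\mathcal C$ modulo $s\mathbb Z^2$, both

$$s^2\sum_{z\in\mathcal C}\varphi_p[x-z]y[z]\qquad\text{and}\qquad s^2\sum_{z\in\mathcal C}\varphi_p[x'-z]y[z]$$

are weighted averages of $y$ on the rectangular grid $\mathcal C\cap\mathcal B$. Any two points of this grid are joined within it by a simple path with steps $\pm se_j$. By (2.2), the two averages differ by at most $C\sum_{z\in\mathcal C\cap\mathcal B}|W_ph|[z]$. Summing over the classes and dividing by $s^2$, we get

$$|\widetilde h[x]-\widetilde h[x']|\le C(\chi_p*|W_ph|)[x]. \tag{3.2}$$

Let $Q$ be the dyadic square of side $s$ containing $x$. Averaging (3.2) over $x'\in Q$ and using (3.1) gives

$$|h-v|\le C\sum_{l\le p}\chi_l*|W_lh|.$$

Write $v_Q$ for the value of $v$ on $Q$. Averaging (3.2) also over the neighbors $Q+se_j$ gives

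$$s(P_p|\nabla v|)[x]=\sum_{j=1}^2|v_{Q+se_j}-v_Q|\le C(\chi_p*|W_ph|)[x].$$

Pair these two inequalities with $1+\gamma$ and $1+\omega$, respectively. Since each $\chi_l$ is even with sum one, and $P_p\omega=\omega$, we obtain (2.8).

By the definition of $\gamma$,

$$\rho^{-1}\sum_{k\in\Lambda}|A(h-v)[k]|\le\langle\gamma,|h-v|\rangle\le CH. \tag{3.3}$$

Both $|h-v|$ and $|A(h-v)|$ are at most $2M$, so (2.9) follows from (2.8) and (3.3). $\square$

### 3.2. Proof of Lemma 2.3

Let $Q$ range over the dyadic squares of side $2^i$, and put $b_{kQ}=(A1_Q)[k]$ and $b_k=(b_{kQ})_Q$. By A1 and A2,

$$\sum_Q|b_{kQ}|\le1,\qquad\sum_k|b_{kQ}|\le4^i. \tag{3.4}$$

In the orthonormal basis $\{2^{-i}1_Q\}$ of $X_i$, the operator $P_iD$ has the matrix

$$T=\mu^{-1}\Big(\rho\sum_{k\in\Omega}b_kb_k^T-\sum_{k\in\Lambda}b_kb_k^T\Big).$$

We need $w_Q\ge0$ such that $\|Tz\|_2^2\le\sum_Qw_Qz_Q^2$ for all $z$, and $\mathbb Ew_Q\le C\mu^{-1}\ln^3(e\mu)$.

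**Step 1: reduction to a randomly signed graph.** Draw $k_1,\dots,k_m$ independently and uniformly from $\Omega$, and let $\Lambda$ be a uniformly chosen $m$-set containing them. By symmetry, $\Lambda$ has the prescribed distribution, and each $k_j$ is uniform on $\Lambda$ given $\Lambda$.

Given these variables, draw vectors $x_j,y_j$ for $1\le j\le m$, all independently. Each of $x_j$ and $y_j$ equals $\operatorname{sgn}(b_{k_jQ})e_Q$ with probability $|b_{k_jQ}|$, and equals zero with the remaining probability. The matrices $Y_j=x_jy_j^T$ are independent and identically distributed, and

$$\mathbb E\Big[\sum_jY_j\,\Big|\,\Lambda\Big]=\sum_{k\in\Lambda}b_kb_k^T.$$

Take a copy $(Y_j')$ of $(Y_j)$ and uniform signs $\epsilon_j$, independent of each other and of everything above. Set $(U_j,U_j')=(Y_j',Y_j)$ if $\epsilon_j=1$, and $(U_j,U_j')=(Y_j,Y_j')$ otherwise. Then $Y_j'-Y_j=\epsilon_j(U_j-U_j')$, so

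$$\mu T=\mathbb E[Z-Z'\mid\Lambda],\qquad Z=\sum_j\epsilon_jU_j,\quad Z'=\sum_j\epsilon_jU_j'.$$

Both $(U_j,\epsilon_j)_j$ and $(U_j',\epsilon_j)_j$ have the distribution of $(Y_j,\epsilon_j)_j$. It suffices to construct from $(U_j,\epsilon_j)_j$ a nonnegative $\widetilde w$ with

$$\|Zz\|_2^2\le\sum_Q\widetilde w_Qz_Q^2\quad\text{for all }z,\qquad\mathbb E\widetilde w_Q\le C\mu\ln^3(e\mu). \tag{3.5}$$

Indeed, if $\widetilde w'$ is constructed in the same way for $Z'$, then $w=2\mu^{-2}\mathbb E[\widetilde w+\widetilde w'\mid\Lambda]$ works by Jensen's inequality.

Regard each nonzero $U_j$ as an edge of a bipartite multigraph whose left and right vertices index the rows and columns of $Z$. By (3.4), edge $j$ meets a prescribed vertex with probability at most $4^i/n=\mu/m$. Given $(U_j)_j$, the edges have independent uniform signs in $Z$.

**Step 2: exceptional vertices.** Put $K=\lceil3\mu\rceil$ and $\zeta=4\sqrt{K\ln K}$. As in [8], we set aside the vertices of degree greater than $K$, which we call *heavy*. For the others we adapt the connected-set argument of Bilu and Linial [2].

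Call a connected set of non-heavy vertices, with left part $S_1$ and right part $S_2$, *irregular* if

$$|1_{S_1}^TZ1_{S_2}|>\zeta\sqrt{|S_1||S_2|}.$$

Condition on $(U_j)_j$. The sum on the left contains at most $K\min\{|S_1|,|S_2|\}$ independent signs. By Hoeffding's inequality, a connected set of $q\ge2$ non-heavy vertices is irregular with probability at most

$$2\exp\big(-8\max\{|S_1|,|S_2|\}\ln K\big)\le2K^{-4q}.$$

A given vertex lies in at most $K^{2q}$ such connected sets, since each is traced by a walk of length $2(q-1)$ around a spanning tree. It therefore lies in an irregular set with conditional probability at most

$$2\sum_{q\ge2}K^{-2q}\le3K^{-4}. \tag{3.6}$$

Call a vertex *good* if it is neither heavy nor in an irregular set. Write $Z=Z_0+Z_1$, where $Z_0$ collects the edges with two good endpoints.

**Step 3: the good part.** Let $S_1,S_2$ be any sets of good left and right vertices. Splitting their union into connected components and using Cauchy–Schwarz gives

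$$|1_{S_1}^TZ_01_{S_2}|\le\zeta\sqrt{|S_1||S_2|}. \tag{3.7}$$

Take unit vectors $x,y$ supported on good vertices. For $a\in\mathbb Z$, let $x^{(a)}$ retain the entries of $x$ with modulus in $(2^{a-1},2^a]$, and define $y^{(b)}$ similarly. Writing their positive and negative parts as integrals of indicators of level sets, we obtain from (3.7) that

$$|(x^{(a)})^TZ_0y^{(b)}|\le16\zeta\|x^{(a)}\|_2\|y^{(b)}\|_2.$$

By Cauchy–Schwarz, the pairs with $|a-b|\le1+\log_2K$ contribute at most $C\zeta\ln K$ to $|x^TZ_0y|$.

In every other pair, the moduli of the two entries differ by a factor greater than $K$, so $|x_Qy_{Q'}|\le(x_Q^2+y_{Q'}^2)/K$. The absolute row and column sums of $Z_0$ are at most $K$, so these pairs contribute at most $2$. Hence

$$\|Z_0\|_2^2\le CK\ln^3K. \tag{3.8}$$

**Step 4: the remaining edges.** Let $\delta_j$ be the degree of the left endpoint of edge $j$. Let $\overline w_Q$ be the sum of $\delta_j$ over the edges of $Z_1$ with right endpoint $Q$. Cauchy–Schwarz in each row gives $\|Z_1z\|_2^2\le\sum_Q\overline w_Qz_Q^2$.

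Condition on a nonzero value of a single $U_j$. The degree of each endpoint is one plus a binomial variable of mean at most $\mu$. Thus $\mathbb E[\delta_j^2\mid U_j]\le C\mu^2$, and each endpoint is heavy with probability at most $e^{(e-1)\mu-K}\le e^{-\mu}$. By (3.6), edge $j$ belongs to $Z_1$ with conditional probability at most $2e^{-\mu}+6K^{-4}\le C\mu^{-4}$. Cauchy–Schwarz now gives

$$\mathbb E\big[\delta_j1_{\{\text{edge }j\text{ is in }Z_1\}}\mid U_j\big]\le C/\mu.$$

The expected number of edges ending at $Q$ is at most $\mu$, so $\mathbb E\overline w_Q\le C$. By (3.8), the choice $\widetilde w_Q=2\|Z_0\|_2^2+2\overline w_Q$ satisfies (3.5). $\square$

**The closed formula of Remark 2.5.** Suppose that $|A_{kj}|\le a[k-j]$ with $\|a\|_1\le1$. Let $|T|$ be the entrywise modulus of $T$, and take

$$w=|T|\,|T|\,1.$$

Cauchy–Schwarz in each row gives $\|Tz\|_2^2\le\sum_Qw_Qz_Q^2$. For dyadic squares $R,Q$ of side $2^i$, put $c_{RQ}=\sum_{z\in R-Q}a[z]$. This matrix has row and column sums at most $4$, and $|b_{kQ}|\le c_{RQ}$ for $k\in R$. By (2.5),

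$$(\mathbb ET_{QQ'}^2)^{1/2}\le\mu^{-1/2}\sum_Rc_{RQ}c_{RQ'}.$$

The right side has row sums at most $16\mu^{-1/2}$. Applying Cauchy–Schwarz to each product in $w_Q$ gives $\mathbb Ew_Q\le256/\mu$, as required.

### 3.3. Proof of Theorem 2.6

We use the following case of the matrix Chernoff inequality [18, Theorem 2.2 and Lemma 3.4]. If a subspace of $\mathbb R^\Omega$ satisfies $\|y\|_\infty^2\le b\|y\|_2^2$ for all its elements, then

$$\tfrac\rho2\|y\|_2^2\le\|y\|_\Lambda^2\le2\rho\|y\|_2^2$$

throughout that subspace, except with probability $2ne^{-\rho/(8b)}$.

For $z\in X_p$ we have $\|Az\|_\infty\le\|z\|_\infty\le s^{-1}\|z\|_2\le(s\sigma)^{-1}\|Az\|_2$. Hence, except with probability $2n^{-3}$,

$$\tfrac12\sigma^2\|z\|_2^2\le\rho^{-1}\|Az\|_\Lambda^2\le2\|z\|_2^2\qquad\text{for all }z\in X_p. \tag{3.9}$$

Next put $y=\sum_{l\le p}\chi_l*|W_lf|$, so that $0\le y\le CML$ and $\|y\|_1=\|Wf\|_1$. With $|A|$ the entrywise modulus of $A$,

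$$\|\lambda\cdot Wf\|_1=\|Wf\|_1+\rho^{-1}\sum_{k\in\Lambda}(|A|y)[k].$$

By A1 and A2, $|A|y$ has entries in $[0,CML]$ and sum at most $\|Wf\|_1$. Rescale it and apply (2.5) with $t=1$. Except with probability $n^{-3}$, this gives $\|\lambda\cdot Wf\|_1\le Cn\mathcal E$.

Apply Lemma 2.2 to $h=u^\Lambda-f$. On the two events just described, (2.9), (2.13) and (3.9) give

$$H\le Cn\mathcal E,\qquad\sigma^2\|v\|_2^2\le4\rho^{-1}\|Ah\|_\Lambda^2+CMH. \tag{3.10}$$

Part 1 follows from $\|Ah\|_\Lambda^2\le4m\eta^2$ and (2.9).

For part 2, expand the constraint $\|Ah-\xi\|_\Lambda^2\le m\eta^2$ to obtain

$$\|Ah\|_\Lambda^2\le2\langle\xi,Ah\rangle_\Lambda+m\Delta. \tag{3.11}$$

As in [12], we control the noise by expressing $v$ linearly through its gradient. Inserting (2.3) into the Haar expansion of $v\in X_p$ gives

$$v=P_Jv+\sum_{x\in\Omega}\sum_{j=1}^2\nabla_jv[x]\,G_{x,j}.$$

Each $G_{x,j}\in X_p$ is a fixed combination of at most $3J$ Haar vectors, with coefficients of modulus at most $1/2$. Thus $\|G_{x,j}\|_2^2\le J\le\ln n$.

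Given $\Lambda$, the subgaussian tail bound and a union bound show that, except with probability $8n^{-4}$,

$$|\langle\xi,z\rangle_\Lambda|\le\nu\sqrt{10\ln n}\,\|z\|_\Lambda$$

whenever $z$ is a coordinate vector, one of the vectors $AG_{x,j}$, or $A1$. Split $h=(h-v)+(v-P_Jv)+P_Jv$. Using (3.3) for the first term and (3.9) for the other two, we get

$$\rho^{-1}|\langle\xi,Ah\rangle_\Lambda|\le C\nu\sqrt{\ln n}\,\Big(H+\sqrt{\rho^{-1}\ln n}\,\|\nabla v\|_1+\rho^{-1/2}\|v\|_2\Big).$$

Since $\sqrt{\rho^{-1}\ln n}\le s$, the middle term is at most $CH$ by (2.8). Combining this with (3.10) and (3.11) yields

$$\sigma^2\|v\|_2^2\le C\big(M+\nu\sqrt{\ln n}\big)n\mathcal E+C\nu\sqrt{\rho^{-1}\ln n}\,\|v\|_2+4n\Delta.$$

Absorb the term linear in $\|v\|_2$ and apply (2.9) to obtain part 2. The total failure probability is at most $3n^{-3}+8n^{-4}\le1/n$. $\square$

### 3.4. Proof of Theorem 2.7

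We use Assouad's hypercube method. Put $q=\lfloor\varepsilon n/\ell^2\rfloor\ge\varepsilon n/(2\ell^2)$. Since $q\le n/(4\ell^2)\le\lfloor N/\ell\rfloor^2$, we can place $q$ disjoint squares of side $\ell$ in $\Omega$. Let $f$ vanish outside them, and let it take the value $0$ or $M$ on each of them, independently and with equal probabilities. Every such image lies in $\mathcal F_\theta(B)$, because

$$\tfrac1n\|f[\cdot+z]-f\|_1\le\frac{2Mq\ell^2}n\min\{1,|z|_1/\ell\}\le2M\varepsilon(|z|_1/\ell)^\theta=B(|z|_1/N)^\theta.$$

Fix one square $Q$. The number of observed rows of $A$ with a nonzero entry in $Q$ has mean at most $\rho d_A\ell^2\le\frac12\max\{1,\nu^2/M^2\}$. With probability at least $1/2$, it is therefore less than $\max\{1,\nu^2/M^2\}$. On this event, A1 gives $\|MA1_Q\|_\Lambda\le\nu$.

Condition on such a set $\Lambda$ and on the values of $f$ on the other squares. The two possible distributions of $g$ either coincide or are Gaussians at total variation distance at most $1/2$. Since $t^2+(t-M)^2\ge M^2/2$ for all $t$, the conditional risk at each pixel of $Q$ is at least $M^2/8$. Summing over pixels and squares, the average risk is at least

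$$\frac{q\ell^2M^2}{16n}\ge\frac{\varepsilon M^2}{32}=\frac{MB}{64}\Big(\frac\ell N\Big)^\theta.\qquad\square$$

### 3.5. Proof of Theorem 2.8

**Part 1.** By (2.2) and minimality, $h=u^\Lambda-f$ belongs to the deterministic set

$$\mathcal H=\{h:\|h\|_\infty\le M,\ \|\nabla h\|_1\le V'\},\qquad V'=CV.$$

We need a covering estimate of the kind used in [4, 5]. Traverse $\Omega$ along a snake path. At the first pixel, store a multiple of $\delta$ nearest to the value of $h$. Keep the stored value until it differs from $h$ by more than $\delta$, and then reset it in the same way. Each reset uses at least $\delta/2$ of variation and is specified by a position and a value. For $cM/n\le\delta\le M$, this gives an $\ell_\infty$ net $\mathcal N_\delta$ of radius $\delta$ for $\mathcal H$ with

$$\ln|\mathcal N_\delta|\le C(1+V'/\delta)\ln n.$$

The gain over [4] comes from using a different net for each magnitude of $Ah$, a device related to [9]. Put $a=1.02$ and $t_i=Ma^{-i}$, and let $I$ be the least index with $t_I\le M/n$. For $1\le i\le I$, put $\delta_i=(t_i-t_{i+1})/2$. If $h_i\in\mathcal N_{\delta_i}$ approximates $h$, then by A1 the set $S_i=\{|Ah_i|>t_i-\delta_i\}$ satisfies

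$$\{|Ah|>t_i\}\subseteq S_i\subseteq\{|Ah|>t_{i+1}\}. \tag{3.12}$$

For a fixed set $S$, (2.5) with $t=-1/5$ shows that $\rho|S|\le1.11|S\cap\Lambda|+6\tau$, except with probability $e^{-\tau}$. Apply this to all possible sets $S_i$, with $\tau=\ln(nI|\mathcal N_{\delta_i}|)$. The total failure probability is at most $1/n$.

On the remaining event, use (3.12) for $t_i\le t<t_{i-1}$. For all $h\in\mathcal H$ and $t_I\le t<M$, we obtain

$$\rho\,|\{|Ah|>t\}|\le1.11\,|\Lambda\cap\{|Ah|>t/a^2\}|+C(1+V'/t)\ln n.$$

Integrate against $2t\,dt$. The omitted range $0<t<t_I$ contributes at most $mt_I^2\le M^2$. Since $\|Ah\|_\infty\le M$ and $1.11a^4<5/4$,

$$\rho\|Ah\|_2^2\le\tfrac54\|Ah\|_\Lambda^2+CM(M+V')\ln n.$$

Divide by $m$, and use $\|Ah\|_\Lambda^2\le4m\eta^2$ and $\|Ah\|_2\ge\sigma_{\min}(A)\|h\|_2$.

**Part 2.** Let $f=M1_S$, where $S$ is the union of the stripes $\{x:2j\ell\le x_1<(2j+1)\ell\}$ for $0\le j<q$. Then $|S|=q\ell N$ and $\|\nabla f\|_1=2MNq$. The image $M1_{S\cap\Lambda}$ is feasible, so (2.2) and minimality give

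$$\|\nabla u^\Lambda\|_1\le C\|W(M1_{S\cap\Lambda})\|_1\le C_0LM|S\cap\Lambda|.$$

By Markov's inequality, $|S\cap\Lambda|\le4\rho|S|$ with probability at least $3/4$. Take $c=1/(8C_0)$ and $\psi=1_S-1_{S+\ell e_1}$. On this event,

$$|\langle u^\Lambda,\psi\rangle|\le\ell\|\nabla u^\Lambda\|_1\le\tfrac12M|S|,\qquad\langle f,\psi\rangle=M|S|,\qquad\|\psi\|_2^2=2|S|.$$

Cauchy–Schwarz yields $\|u^\Lambda-f\|_2^2\ge M^2|S|/8=M\ell\|\nabla f\|_1/16$. $\square$

## 4. Conclusion

With the weights and hypotheses of [4], the exponents in the error bound can be doubled, but constant weights cannot give a bound that tends to zero uniformly in the resolution. Weights adapted to the sampling set do give such a bound on dyadic grids, provided the operator has bounded absolute row and column sums and is stable at the sampling scale. The resulting expected rate $m^{-\theta/2}$ matches the lower bound for operators with sparse columns.

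Three questions remain. We have not shown that the correction (2.10) is efficiently computable for every such operator. We have not determined the best rate when the column bound A2 is dropped. Finally, under random noise our upper and lower bounds differ by logarithmic factors.
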